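# The Worst-Case Size of Context in Metareasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A search algorithm that selects its computations rationally has to weigh each part of its search against the alternatives available elsewhere. Hay and Russell (2011) showed that when this *context* is an action of known utility, the decision to keep computing is described by an interval. They also proposed recursive function approximators for controlling search in trees. We determine how much information must be passed, in the worst case, when the context is itself open to deliberation. Take two independent actions with utilities in $[0,1]$, each with its own tree of computations of cost $c$. For all sufficiently small $c$ and $\varepsilon$, the worst-case number of bits that the trees must exchange to come within $\varepsilon$ of the optimal metalevel value is a tower of twos of height $\Theta(c^{-1}\log(1/\varepsilon))$. For binary trees with a fixed, large enough alphabet of results, it is $2^{\Theta(c^{-1}\log(1/\varepsilon))}$. The lower bounds allow randomization and interaction. They come from an explicit example, built on an authentication protocol of Naor, Segev and Smith, in which results within a tree are dependent.

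## 1 Introduction

Metareasoning selects computations according to their expected effect on the quality of a decision (Russell and Wefald, 1991). To be practical in a large search tree, it has to work piece by piece. Each subtree reports a summary of itself, receives a summary of the rest, and decides what to examine next. In UCT (Kocsis and Szepesvári, 2006), a subtree reports only an average and a count. It is natural to hope that richer summaries of modest size would bring this scheme close to optimal.

Hay and Russell (2011) studied the simplest context, an external action of known utility $u$. Their Theorem 3 shows that the values of $u$ for which computing is worthwhile form an interval. Their Example 2 shows that $u$ can change which computation is best. For trees, they suggested representing the metalevel Q-function by a recursive function approximator, an approach developed by Hay (2016). Hay et al. (2012) showed that optimal index policies need not exist. They also introduced the blinkered policy, which evaluates each action against a constant alternative.

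A parallel literature concerns bandit superprocesses and costly information acquisition. Whittle (1980) summarizes each arm by its value against every constant alternative, and this summary yields approximation guarantees for several classes of problems (Scully and Doval, 2024; Chawla et al., 2024). It is not sufficient for exact optimality: Chawla et al. show that an optimal policy may take an action that is suboptimal against every constant. Exact optimization is also computationally hard (Conitzer and Sandholm, 2003; Fu et al., 2023). These negative results concern particular summaries or running time. They leave open whether *some* summary, of size depending only on $\varepsilon$, supports $\varepsilon$-optimal decisions. To our knowledge, no earlier result rules this out.

We rule it out, already for two independent actions with utilities in $[0,1]$, which interact only through the maximum of two numbers. The joint distribution of the results within each action's tree is unrestricted.

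- The decision to stop can encode set disjointness. For any $n$ and small enough $c$, there are $n$ contexts such that, for each subset of them, some subproblem makes computing worthwhile in exactly that subset. The margin is an absolute constant (Theorem 1).
- For small $c$ and $\varepsilon$, the worst-case communication needed for $\varepsilon$-optimality is a tower of height $\Theta(c^{-1}\log(1/\varepsilon))$. For binary trees with a fixed, large enough alphabet, it is exponential in the same quantity (Theorems 2 and 3).
- At one fixed, very small accuracy, with $c$ tending to zero extremely slowly, the communication can be nearly linear in the size of the entire tree (Corollary 2).

The example uses the iterated masked polynomial hashing of Naor, Segev and Smith (2006), which builds on Gemmell and Naor (1993). Our contribution is to cast the metalevel policy as the man in the middle of that protocol. Unlike the usual adversary, a policy can backtrack, and it cares only about expected utility less cost. We therefore have to design utilities under which cheating does not pay. Gensbittel et al. (2019) proved a result of a similar flavor: information structures in zero-sum games have no finite approximating family. Their setting has two opposed players with correlated signals, while ours has one agent and independent subproblems.

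Section 2 defines the problem. Section 3 constructs the example. Section 4 derives the lower bounds and proves matching upper bounds. Section 5 discusses what follows for Monte Carlo tree search (MCTS).

## 2 Context in metareasoning

### 2.1 Independent subproblems

**Definition 1.** A **subproblem** consists of a utility $U\in[0,1]$ and countably many computations, each a discrete random variable jointly distributed with $U$. The computations are the non-root nodes of a rooted tree. A node can be **expanded**, revealing its result at cost $c>0$, once its parent has been expanded or if its parent is the root. The subproblem is **binary** if every node has at most two children and all results lie in a fixed alphabet of size $2^{11}$.

Two independent subproblems $M_1,M_2$ define a metalevel decision problem with *independent actions* in the sense of Hay et al. (2012). A policy expands nodes in either tree, adaptively, and then stops and takes one of the two actions. Let $u_i$ be the posterior mean of $U_i$ when it stops, and let $N$ be the number of expansions. The optimal value and the **value of computation** are

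$$V^*=\sup_\pi \mathrm E_\pi[\max(u_1,u_2)-cN],\qquad \mathrm{VOC}=V^*-\max(\mathrm EU_1,\mathrm EU_2).$$

Stopping at once is optimal exactly when $\mathrm{VOC}=0$. A policy is **$\varepsilon$-optimal** if its value is at least $V^*-\varepsilon$.

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(m+1)=2^{\mathrm{tow}(m)}$, and $\log^*n$ for the least $m$ with $\mathrm{tow}(m)\ge n$.

### 2.2 Two-party policies

To measure context without assuming anything about its form, we give each subproblem to a separate party.

**Definition 2.** In a **two-party policy**, party $i$ knows $c$, $\varepsilon$ and $M_i$, but not the other subproblem. The parties share random bits and take alternate turns. In its turn, a party expands any finite number of its own nodes, sees their results, and sends $0$, $1$ or *stop*. After *stop*, the action with the larger posterior mean is taken. The **communication** is the expected number of turns.

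Let $B(c,\varepsilon)$ be the infimum of those $K$ for which some two-party policy is $\varepsilon$-optimal, with communication at most $K$, on every pair of subproblems. Define $B_{\mathrm{bin}}(c,\varepsilon)$ in the same way for binary subproblems.

**Example 1.** Suppose that before each computation a recursive function approximator makes a bounded number of passes over the tree, carrying $w$ bits between the root and each subtree per pass. This is a two-party policy with communication $O(w(\mathrm EN+1))$. If it is $\varepsilon$-optimal with $\varepsilon\le1$, then $c\,\mathrm EN\le 2$. So for $c\le 1$ it needs $w=\Omega(cB(c,\varepsilon))$ to be $\varepsilon$-optimal on all pairs, whatever is computed inside the subtrees.

We use one external result.

**Disjointness bound** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). *Suppose one party holds $S\subseteq[n]$ and another holds $T\subseteq[n]$. Any protocol with shared randomness that decides whether $S\cap T=\emptyset$, with error at most $1/3$ on every input, exchanges $\Omega(n)$ bits in the worst case.*

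## 3 Subproblems that decide disjointness

Fix $c\le2^{-19}$ and $n\ge256$. We build one subproblem from $S\subseteq[n]$ and another from $T\subseteq[n]$, in a *wide* version and a *binary* version. Until a final rescaling we work with the cost $\bar c=64c$. Put

$$L=\lfloor 2^{-13}/\bar c\rfloor,\qquad \kappa=\bar cL\in[2^{-14},2^{-13}].$$

Each leaf of either tree will carry one of 256 labels. Two leaves with the same label reveal complementary information, so the policy wants to reach such a pair. This will be easy when $S$ and $T$ intersect and hard otherwise. The number of labels does not grow with $n$, which is why the margin can be constant.

| Symbol | Meaning |
|---|---|
| $r$ | Number of hashing rounds. |
| $Z_j$ | Set of labels after round $j$; rounds are numbered $r,\dots,1$. |
| $h$ | Depth of each tree above its final paths, the *probes*. |
| $L,\ \kappa$ | Length and cost of a probe. |
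| $\tau_i,\ J_i$ | Alarm depth and extreme utility of action $i$. |
| $\sigma_i,\ \beta_i,\ Y_i$ | Slot, sign and ordinary utility of action $i$. |
| $W,\ \omega$ | The event that both utilities are ordinary, and its probability. |

Table 1: Notation for the construction.

### 3.1 Trees and labels

Define

$$Q_1=16,\qquad k_j=2Q_j/8^j,\qquad Q_{j+1}=Q_j^{k_j/2}.$$

By induction, $Q_j$ is a power of two and $Q_j\ge8^j\,\mathrm{tow}(j)$. The inductive step is $Q_{j+1}\ge(2\cdot8^j)^{\mathrm{tow}(j)}\ge8^{j+1}\mathrm{tow}(j+1)$. In particular $Q_{j+1}\ge Q_j^2$.

Let $\mathbb F_j$ be the field with $Q_j$ elements, and let $Z_j=\mathbb F_j^2$. Since $|Z_{j+1}|=Q_j^{k_j}$, we can identify each $x\in Z_{j+1}$ with a vector $(x_1,\dots,x_{k_j})$ over $\mathbb F_j$, and so with the polynomial

$$p_x(a)=x_1a+x_2a^2+\dots+x_{k_j}a^{k_j}.$$

Let $r\ge1$ be least with $|Z_{r+1}|\ge n$, and regard $[n]$ as a subset of $Z_{r+1}$. Then $Q_r^2\le n$, so

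$$r\le\log^*n,\qquad 4r\le\sum_{j\le r}\log Q_j\le2\log Q_r\le\log n.\tag{1}$$

The trees are assembled from two kinds of parts.

- A **choice** from a set gives one continuation for each element. In the wide version, the continuations hang directly from the current node. In the binary version, they hang from the leaves of a binary tree. Its depth is $\log Q_j$ for a choice from $\mathbb F_j$, and $\lceil\log n\rceil$ for a choice from a subset of $[n]$.
- A **block** of round $j$ is a path of $\ell_j=\lceil L/2^{j-1}\rceil$ nodes. Every block has its own independent **coin**, uniform in $\mathbb F_j$. In the wide version, the last node of the block reveals the coin. In the binary version, the block is followed by $\log Q_j$ further nodes that reveal it bit by bit.

Tree 1 begins with a choice of an initial label from $S$, and tree 2 with a choice from $T$. Every branch then passes through rounds $j=r,\dots,1$.

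- In tree 1, a round is a block with coin $b$, followed by a choice of $a\in\mathbb F_j$.
- In tree 2, a round is a choice of $b\in\mathbb F_j$, followed by a block with coin $a$.

In both trees, the round changes the label $x$ to $(a,p_x(a)+b)\in Z_j$. After round 1, every branch ends in a path of $L$ nodes, called a **probe**, which carries the final label $z\in Z_1$. A block or probe is **completed** when its last node is expanded.

All probes begin at the same depth $h+1$. Since $\sum_j\ell_j\le2L+r$, equation (1) gives

$$h\le2L+h',\qquad h'=\begin{cases}\log^*n&\text{in the wide version,}\\4\log n&\text{in the binary version.}\end{cases}\tag{2}$$

Call an expansion a **repeat** if it is at a depth $d\le h$ at which the same tree has already been expanded. A run is a **match** if it makes fewer than $L$ repeats and completes, in the two trees, probes with the same label.

**Lemma 1.** *If $S\cap T\neq\emptyset$, some strategy arrives at equally labeled probes in the two trees with certainty and without repeats. If $S\cap T=\emptyset$, every strategy that depends only on what has been revealed about the coins, and on independent randomness, produces a match with probability at most $1/2$.*

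*Proof.* For the first claim, start both trees from a common element. In each round, read the coin $b$ in tree 1 and choose that $b$ in tree 2. Then read the coin $a$ in tree 2 and choose that $a$ in tree 1. The labels stay equal.

For the second claim, note that the blocks of round $j$ in one tree are disjoint and occupy the same depths. Completing $m$ of them therefore takes at least $(m-1)\ell_j$ repeats. With fewer than $L$ repeats, $m\le2^{j-1}$.

Fix $j$ and $m_1,m_2\le2^{j-1}$. Consider the $m_i$th block of round $j$ to be completed in tree $i$, for $i=1,2$, if both exist. Let $x$ and $y$ be the labels with which the two branches enter the round. Let $b$ be the coin of the first block, $b'$ the choice preceding the second, and $a'$ the coin of the second. Call the pair *bad* if

$$x\ne y\quad\text{and}\quad p_x(a')+b=p_y(a')+b'.$$

Just before the later of the two blocks is completed, $x$, $y$ and $b'$ are determined. The later block's coin is uniform, and independent of the history and of the earlier block's coin. If that coin is $b$, the equation holds with probability $1/Q_j$. If it is $a'$ and $x\neq y$, the equation makes $a'$ a root of a nonconstant polynomial of degree at most $k_j$. In either case the pair is bad with probability at most $k_j/Q_j$. So the probability that any such pair is bad is at most

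$$\sum_{j\ge1}4^{j-1}\frac{k_j}{Q_j}=\sum_{j\ge1}2^{-j-1}=\frac12.$$

In a match, two branches start with different labels and end with equal ones. In some round, then, they enter with different labels and leave with equal ones. Their blocks in that round form a bad pair. □

### 3.2 Utilities and results

Let $\rho=8\bar c$ and $q=2^{-10}$. For each action $i$ we draw the following variables, independently of each other and of the coins.

- An **alarm depth** $\tau_i\ge 1$, with $P(\tau_i>d)=(1-\rho)^d$.
- An **extreme utility** $J_i$, uniform on $\{0,1\}$.
- A **slot** $\sigma_i$. It is *low* or *high* with probability $1/4$ each. It equals each of the 512 **inner** slots in $\{1,2\}\times Z_1$ with probability $q$.
- A fair **sign** $\beta_i$.

Divide $[3/8,5/8]$ into 512 intervals of length $2^{-11}$, one for each inner slot. The **ordinary utility** $Y_i$ is $1/4$ if the slot is low and $3/4$ if it is high. Otherwise it is the left or right endpoint of the slot's interval, according to $\beta_i$. The utility of action $i$ is

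$$U_i=\begin{cases}J_i&\text{if }\tau_i\le h,\\Y_i&\text{otherwise.}\end{cases}$$

Thus $\mathrm EU_i=1/2$. Let $W=\{\tau_1>h,\ \tau_2>h\}$ and $\omega=P(W)=(1-\rho)^{2h}$.

Besides the coins, the nodes reveal two things.

- A node of tree $i$ at depth $d\le h$ raises an **alarm**, and reports $J_i$, if $\tau_i\le d$.
- The last node of a probe with label $z$ in tree $i$ reports $\sigma_i$. It also reports $\beta_i$ if the probe **covers** that slot. The slots it covers are $(i,z')$ for all $z'\ne z$, together with $(3-i,z)$.

All other nodes are blank. In the binary version no node has more than $2^{11}$ possible results.

Two equally labeled probes, one from each tree, together cover every inner slot. If instead the probe in tree $i$ has label $z$ and the probe in the other tree does not, neither covers $(i,z)$. The alarms make one descent of each tree pay for itself, so a policy gains nothing by postponing it.

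### 3.3 Regret bounds

Let $I$ be the action taken, and let $\Lambda=\max(U_1,U_2)-U_I$ be the loss. The regret of a policy is $R=\mathrm E[\bar cN+\Lambda]$, and its value is $\mathrm E\max(U_1,U_2)-R$. Put

$$R_0=\frac{1-\omega}{8}+\frac{3\omega\kappa}{2},\qquad\gamma=\frac{\omega\kappa q^2}{2}.$$

**Lemma 2.** *If $S\cap T\ne\emptyset$, some policy has regret $R_0$. If $S\cap T=\emptyset$, every policy has regret at least $R_0+\gamma$.*

*Proof.* Call an expansion *advancing* if it is at depth at most $h$, is not a repeat, and is not preceded by an alarm. Let $N'$ be the number of advancing expansions. Each raises an alarm with conditional probability exactly $\rho$. Hence every policy satisfies

$$\bar c\,\mathrm EN'=\tfrac18P(\text{an alarm is seen}).\tag{3}$$

*Intersecting sets.* Follow the first strategy of Lemma 1, stopping at any alarm. An alarm shows that one utility is $0$ or $1$, which identifies an optimal action. By (3), this stage costs $(1-\omega)/8$ in expectation.

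If no alarm occurs, $W$ holds. Complete the probe in tree 1, and stop if its slot is low or high. Otherwise complete the probe in tree 2. Different slots identify an optimal action. If the slots are equal, one of the probes reveals a sign, which also identifies an optimal action. There is never any loss, and the probes cost $3\kappa/2$ in expectation given $W$. The regret is $R_0$.

*Disjoint sets.* Fix a policy. Its *silent run* is the run it would make if all alarms were suppressed. The silent run is independent of $\tau_1,\tau_2,J_1,J_2$. The true run agrees with it up to the first alarm, and agrees with it entirely on $W$. We have

$$R\ge\mathrm E[\bar cN'+\Lambda\mathbf 1_{W^c}]+\omega\,\mathrm E[\bar c(N-N')+\Lambda\mid W].\tag{4}$$

Suppose $W$ fails but no alarm is seen. Then $J_1$ and $J_2$ are still independent fair bits. If the chosen action has an extreme utility, that utility is $0$ with probability $1/2$, while the other has mean at least $1/4$. Otherwise the unchosen utility is extreme. It is $1$ with probability $1/2$, while the chosen one is at most $3/4$. Either way the expected loss is at least $1/8$. With (3), this bounds the first term of (4) below by $(1-\omega)/8$.

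For the second term, condition on $W$ throughout. Here $N-N'$ counts repeats and expanded probe nodes. Let

$$C=\bar c(N-N')+\mathrm E[\Lambda\mid\text{observations},W].$$

The conditional loss in this expression has three lower bounds.

(a) If no probe is completed, it is at least $1/32\ge2\kappa$. With probability $1/16$, the chosen action is low and the other is high.

(b) If probes are completed in only one tree, and its slot is inner, it is at least $1/32\ge2\kappa$. With probability $1/4$, the unobserved slot is the outer slot that makes the choice wrong, by at least $1/8$.

(c) If both slots are seen to be the same inner slot and neither sign is revealed, it is $\frac14\cdot2^{-11}\ge\kappa$.

Let $\alpha$ be the probability that some probe is completed. If none is, $C\ge2\kappa$ by (a). Otherwise let the first completed probe lie in tree $i$ and have label $z$. Nothing observed before its completion depends on the slots. Certainly $C\ge\kappa$. With conditional probability $1/2$ the slot $\sigma_i$ is inner, and then $C\ge2\kappa$, either by (b) or because a second probe is paid for.

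Let $\mathcal D$ be the event that a probe is completed and $\sigma_1=\sigma_2=(i,z)$. Then $P(\mathcal D)=q^2\alpha$. We claim that on $\mathcal D$, either $C\ge3\kappa$ or the run is a match.

The claim is immediate if $N-N'\ge3L$. It follows from (b) if no probe is completed in the other tree. In the remaining case, there is exactly one completed probe in each tree and there are fewer than $L$ repeats. If the labels are equal, the run is a match. If they differ, neither probe covers $(i,z)$, and (c) gives $C\ge3\kappa$.

To bound the chance of a match on $\mathcal D$, consider a modified experiment in which both slots are *set* to $(i,z)$ when the first probe is completed. Fix the coins, the signs and the policy's randomness. These determine whether there is a first probe and, if so, determine $(i,z)$. In that case $\mathcal D$ has probability $q^2$, and on $\mathcal D$ the true and modified runs coincide. The modified run is a strategy of the kind allowed in Lemma 1. Therefore

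$$P(\mathcal D\text{ and a match})\le q^2/2.$$

Combining these bounds,

$$\mathrm EC\ge2\kappa(1-\alpha)+\tfrac32\kappa\alpha+\kappa q^2\left(\alpha-\tfrac12\right)\ge\tfrac32\kappa+\tfrac12\kappa q^2.$$

Substituting in (4) gives $R\ge R_0+\gamma$. □

### 3.4 The decision to stop

We now add an entry cost, chosen so that starting to compute is worthwhile only when the sets intersect.

**Theorem 1.** *Let $c\le2^{-19}$ and $n\ge256$. There are finite subproblems $M_1(S)$ and $M_2(T)$, for $S,T\subseteq[n]$, whose utility distributions do not depend on $S$ or $T$, such that the independent pair $M_1(S),M_2(T)$ satisfies*

$$\mathrm{VOC}=0\ \text{ if }S\cap T=\emptyset,\qquad\mathrm{VOC}\ge2^{-46-2^{11}c\,h'}\ \text{ otherwise,}$$

*with $h'=\log^*n$. The same holds for binary subproblems with $h'=4\log n$.*

*Proof.* Let $G$ be the value of computation, at cost $\bar c$, of the pair built so far. Put

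$$g=\mathrm E\max(U_1,U_2)-\tfrac12-R_0-\gamma.$$

By Lemma 2, $0\le G\le g$ for disjoint sets and $G\ge g+\gamma$ otherwise. In particular $0\le g\le1/2$.

Above each tree place a **gate**, a path of $\lceil1/\bar c\rceil$ nodes. Its total cost is $F\in[1,1+2^{-13}]$. Let $D=6F-g/4$, so that $5\le D\le7$ and $(D-1)/4\ge F$. The last node of gate $i$ reveals a new independent variable

$$X_i=\begin{cases}-3D&\text{with probability }1/2,\\0&\text{with probability }1/4,\\D&\text{with probability }1/4.\end{cases}$$

The other gate nodes are blank, so they can be postponed, and we may treat each gate as a single step of cost $F$. Replace the utilities by $U_1+X_1$ and $U_2-X_2$.

Let $\Delta$ be the posterior mean of the first new utility less that of the second. Initially $\Delta<0$. Since posterior means are martingales, the new value of computation is $\sup_\pi\mathrm E_\pi[\Delta^+-\bar cN]$.

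As $\mathrm EX_i=-5D/4$, we have $\Delta\le1+D-5D/4\le0$ whenever a gate is still closed. Suppose a policy begins by opening gate $i$.

If $X_i=-3D$, then $\Delta$ can never become positive, and it is optimal to stop.

If $X_i\ge0$, stopping with the other gate closed yields nothing further. Opening that gate and then stopping yields at least $(D-1)/4-F\ge0$. We may therefore assume that the policy eventually opens the other gate, and hence that it does so immediately.

With both gates open, there are two cases. If $X_1=X_2=0$, the remaining problem is the original one and is worth $G$. Otherwise $|X_1+X_2|>1$, the better action is known, and the remaining problem is worth $(X_1+X_2)^+$. The best policy that does not stop at once thus obtains

$$-F-\frac F2+\mathrm E(X_1+X_2)^++\frac G{16}=-\frac{3F}2+\frac D4+\frac G{16}=\frac{G-g}{16}.$$

The new utilities lie in $[-21,22]$. The map $u\mapsto(u+32)/64$ takes them into $[0,1]$ and turns the cost $\bar c$ into $c$. After this rescaling,

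$$\mathrm{VOC}=2^{-10}(G-g)^+.$$

This is zero for disjoint sets. Otherwise it is at least $2^{-10}\gamma\ge2^{-45}\omega$. Finally, $1-\rho\ge4^{-\rho}$ and (2) give

$$\omega\ge2^{-32\bar ch}\ge2^{-64\kappa-32\bar ch'}\ge2^{-1-2^{11}ch'}.\qquad\square$$

The interval theorem of Hay and Russell implies that no subproblem computes against two constant contexts while stopping against one between them. For contexts that can themselves be explored, no restriction of this kind holds.

**Corollary 1.** *Let $n\ge256$ and $c\le2^{-19}/\log^*n$. There are $n$ subproblems, serving as contexts, such that for every subset of them some subproblem has $\mathrm{VOC}\ge2^{-47}$ against the contexts in that subset and $\mathrm{VOC}=0$ against the others.*

*Proof.* Use the contexts $M_2(\{y\})$ for $y\in[n]$, and the subproblems $M_1(S)$. □

### 3.5 Removing the tree order

In the metalevel probability models of Hay and Russell, every computation is available at all times. Standard additive secret sharing puts the wide example in that form.

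**Lemma 3.** *Every finite subproblem can be replaced by one of depth one, with the same utility and the same number of computations, without changing $V^*$ against any independent subproblem.*

*Proof.* Encode the results in a finite cyclic group. Independently for each node $v$, split its result into uniformly random summands, one for each computation on the path to $v$, including $v$. The new computation $E_v$ returns all summands assigned to $v$. A policy for the tree can be run unchanged, recovering each result by addition.

Conversely, we simulate a policy for the new model on the tree. When it requests $E_v$, mark $v$. Then expand every unexpanded node whose path is now fully marked. Answer with fresh uniform summands, except that the last outstanding summand of a result is set to give the correct sum. Any proper subset of the summands of a result is uniform and independent of the other variables, so the simulation is exact. It expands only marked nodes, so it costs no more. □

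## 4 Bounds on the size of context

Throughout this section, $t=c^{-1}\log(1/\varepsilon)$.

### 4.1 Lower bounds

**Lemma 4.** *Let $\varepsilon>0$, and suppose the positive lower bound on $\mathrm{VOC}$ in Theorem 1 is at least $8\varepsilon$. If a two-party policy is $\varepsilon$-optimal with communication at most $K$ on all pairs $M_1(S),M_2(T)$, then*

$$K+\log(1/\varepsilon)=\Omega(\varepsilon^4n).$$

*Proof.* The policy has $c\,\mathrm EN\le2$. Modify it so that a party sends *stop* rather than make more than $2/(c\varepsilon)$ expansions of its own. By Markov's inequality, this changes the run with probability at most $\varepsilon$. When it does, the payoff $\max(u_1,u_2)-cN$ falls by at most $1$. So the modified policy is $2\varepsilon$-optimal, and its payoff lies in $[-4/\varepsilon,1]$.

The value of stopping at once does not depend on $S$ or $T$. The modified policy's expected advantage over that value is at most $0$ for disjoint sets, and at least $6\varepsilon$ otherwise.

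Two parties holding $S$ and $T$ can each sample their own subproblem privately, since the subproblems are independent. They run the modified policy $O(\varepsilon^{-4})$ times on fresh samples. After each run they exchange their posterior means and costs to within $\varepsilon/4$, using $O(\log(1/\varepsilon))$ bits. They then compare the average advantage with $3\varepsilon$. By Chebyshev's inequality, this decides disjointness with error at most $1/6$.

The expected number of bits is $O(\varepsilon^{-4}(K+\log(1/\varepsilon)))$. Aborting at six times this bound adds at most $1/6$ to the error. The disjointness bound now applies. □

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that for all $c\le2^{-19}$ and $\varepsilon\le\varepsilon_0$,*

$$B(c,\varepsilon)\ge\mathrm{tow}\big(\lfloor2^{-12}t\rfloor-1\big),\qquad B_{\mathrm{bin}}(c,\varepsilon)\ge2^{\,2^{-15}t-1}.$$

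*Proof.* Take $n=\mathrm{tow}(\lfloor2^{-12}t\rfloor)$ in the wide version, and $n=2^{\lfloor2^{-14}t\rfloor}$ in the binary version. In both cases $h'\le2^{-12}t$. The bound in Theorem 1 is then at least $2^{-46}\sqrt\varepsilon$, which is at least $8\varepsilon$ when $\varepsilon\le2^{-98}$.

Since $c\le2^{-19}$, we also have $n\ge\varepsilon^{-16}$. For small enough $\varepsilon$, Lemma 4 therefore gives $K\ge\sqrt n$, which implies both claims. □

The proof uses only the optimal values of the pairs. By Lemma 3, the first bound thus also holds for metalevel probability models with no order on their computations.

The bound is also close to the size of the whole tree.

**Corollary 2.** *Let $\varepsilon=2^{-50}$. For infinitely many $n$, with $c=2^{-19}/\log^*n$, every two-party policy that is $\varepsilon$-optimal on all pairs of subproblems with $O(n\log^3n)$ nodes has communication $\Omega(n)$ on some such pair.*

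*Proof.* Take $n=|Z_{r+1}|$ in the wide version. The bound in Theorem 1 is at least $2^{-47}=8\varepsilon$, so Lemma 4 gives $\Omega(n)$.

For the size, $\log n=k_r\log Q_r\ge Q_r/8^r$. Each tree therefore has at most

$$n\prod_{j\le r}Q_j\le nQ_r^2\le64^rn\log^2n$$

leaves. Its depth is $O(\log^*n)$, and $r\le\log^*n$, so it has $O(n\log^3n)$ nodes. □

### 4.2 Upper bounds

We first limit the number of computations. Let $V_d(s)$ be the optimal value from the joint state $s$ when at most $d$ further computations are allowed.

**Lemma 5.** *For $c\le1$, every state satisfies $V^*(s)-V_d(s)\le2(1-c/2)^d$.*

*Proof.* Put $\lambda_d=(1-c/2)^d$. We show by induction that

$$V_d\ge V^*-\lambda_d(2-V^*).$$

This suffices, and it holds for $d=0$, because all these values lie in $[0,1]$.

For the inductive step, there is nothing to prove if stopping is optimal at $s$. Otherwise the Bellman equation gives $\sup_E\mathrm E[V^*(s')]=V^*(s)+c$, where $s'$ is the state after the computation $E$. Hence

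$$\begin{aligned}V_{d+1}(s)&\ge-c+(1+\lambda_d)(V^*(s)+c)-2\lambda_d\\&=V^*(s)-\lambda_d(2-V^*(s)-c)\\&\ge V^*(s)-\lambda_{d+1}(2-V^*(s)).\qquad\square\end{aligned}$$

The next proof summarizes a state by a finite-depth approximate bisimulation class, a familiar device in MDP abstraction (compare Ferns et al., 2004).

**Theorem 3.** *For all $c,\varepsilon\in(0,1/2]$, we have $B(c,\varepsilon)\le\mathrm{tow}(\lceil O(t)\rceil)$ and $B_{\mathrm{bin}}(c,\varepsilon)\le2^{O(t)}$, with absolute implied constants. Both bounds are attained by deterministic policies.*

*Proof.* Let $H=\lceil(2/c)\ln(4/\varepsilon)\rceil=O(t)$, so that $V^*-V_H\le\varepsilon/2$. Let $\eta=\varepsilon/(4(H+1))$.

We assign to each state of a subproblem a *$d$-type*, drawn from a finite set $\mathcal T_d$. The $0$-type is the posterior mean, rounded down to a multiple of $\eta$.

Given $\mathcal T_d$, of size $m$, fix a set of at most $(m/\eta+1)^m$ distributions on it that approximates every distribution to within $\eta$ in total variation. The $(d+1)$-type of a state consists of its $d$-type and a *list*. The list is the set of approximations to the law of the next $d$-type, taken over all available computations.

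Since $m\ge1/\eta\ge16$,

$$|\mathcal T_{d+1}|\le m\,2^{(m^2+1)^m}\le2^{2^{2^m}}.$$

So $|\mathcal T_H|$ is at most a tower of height $O(H)$.

Define $\hat V_d$ on pairs of $d$-types by the Bellman recursion. Stopping yields the larger rounded mean. Computing in tree $i$ costs $c$, draws a new $(d-1)$-type for that tree from any distribution on its list, and leaves the other tree at its current $(d-1)$-type.

All values lie in $[0,1]$, so each level of the recursion adds an error of at most $\eta$. By induction,

$$|\hat V_d-V_d|\le(d+1)\eta.$$

Now let the parties exchange their types before each step and find the maximizing option in the recursion. Either they stop, or the relevant party performs a computation whose approximate law is the chosen one. By the same induction, this policy has value at least $\hat V_H-(H+1)\eta$. Its total shortfall is at most $\varepsilon/2+2(H+1)\eta=\varepsilon$. It takes $O(H\log|\mathcal T_H|)$ turns, which proves the first bound.

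In a binary subproblem, only $2^{O(H)}$ states can be reached in $H$ computations. Each has at most $H+2$ available computations. Each party sends a table giving, to within $\eta$, the posterior mean in each such state and the law of each available result. Thereafter it announces each result it sees. The same induction applies with states in place of types, and the number of turns is $2^{O(H)}\log(1/\eta)=2^{O(t)}$. □

Theorems 2 and 3 together show that, for small $c$ and $\varepsilon$,

$$\log^*B(c,\varepsilon)=\Theta(t),\qquad\log B_{\mathrm{bin}}(c,\varepsilon)=\Theta(t).$$

### 4.3 Sampling without a choice of computation

In Bernoulli sampling, each action has a single sequence of simulations, so its tree is a path. The unbounded growth as $c\to0$ does not occur in that case.

**Corollary 3.** *Let $c\le\varepsilon\le1/4$. If both trees are paths, some two-party policy is $3\varepsilon$-optimal with communication at most a tower of height $O(\varepsilon^{-1}\log(1/\varepsilon))$, independently of $c$.*

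*Proof.* Group each path into consecutive batches of $\lceil\varepsilon/c\rceil$ computations, padding with blanks if necessary. Any policy can be simulated by whole batches, wasting less than $\varepsilon$ on each path. A batch costs between $\varepsilon$ and $2\varepsilon$. Apply Theorem 3 to the batched problem. □

## 5 Prospects for MCTS

Independence between subtrees does not by itself make metareasoning decomposable, even approximately. Once each subtree offers a choice of computations, no summary with a bounded number of bits guarantees $\varepsilon$-optimality for all $c$ when $\varepsilon$ is small. This covers finite-precision indices, tables of values against constant contexts, and learned recursive encodings. For binary trees, sending the entire model to the depth in Lemma 5 is optimal in the worst case, up to a constant factor in the exponent.

These results have two limitations, and each suggests a question.

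- *Dependence within a subtree.* Our probes all report on the same hidden variables. We prove no lower bound for minimax or expectimax trees whose leaves have independent priors. A general guarantee for recursive approximators would have to use structure of this kind, and it would be useful to know which assumptions suffice.
- *The constants.* Our margins are very small, and we have not tried to improve them. The results show that the worst-case error of bounded summaries cannot be driven to zero. They do not show that it is large. The least error that bounded summaries can guarantee for all $c$ is a positive absolute constant, and its value is open.
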